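# Projection-Free Online Learning with One Oracle Call per Round: Square-Root Regret and Separations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projection-free online learner reaches its feasible set only through a linear minimization oracle. With one call and linear extra work per round, the best known regret on general convex sets in $\mathbb R^d$ is $O(T^{3/4})$ for Lipschitz losses and $O(\sqrt d\,T^{2/3})$ for smooth losses. We turn the private shrinking dartboard algorithm of Asi, Feldman, Koren and Talwar into a Frank–Wolfe method with the same cost per round. Its regret is $\widetilde O(\sqrt{wT})$ for smooth losses and oblivious adversaries, where $w\le\sqrt d$ is the Gaussian width of the set. For Lipschitz losses and adaptive adversaries its regret is $\widetilde O(w^{1/3}T^{2/3})$. We also prove lower bounds for all randomized learners over sets of width $w$. Up to logarithmic factors, the first rate is optimal once $T\ge w^3$. The second is optimal whenever it is below $T^{3/4}$, even for smooth losses. Adaptive adversaries are therefore polynomially stronger than oblivious ones, which is not the case when projections are available.

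## 1 Introduction

In online convex optimization, a learner picks a point $x_t$ in a convex set $K\subset\mathbb R^d$ in each of $T$ rounds, and an adversary picks a convex loss $f_t$. The learner is judged by its regret
$$\mathrm{Reg}_T=\sum_{t=1}^T f_t(x_t)-\min_{x\in K}\sum_{t=1}^T f_t(x).$$
Projected gradient descent has the optimal regret $O(\sqrt T)$ [Zin03]. This rate is the same for smooth and non-smooth losses. It is also the same for an *oblivious* adversary, which fixes the losses in advance, and an *adaptive* one, which reacts to earlier plays.

On many sets of interest, such as nuclear-norm balls and polytopes of paths or matchings, projecting costs much more than minimizing a linear function. *Projection-free* learning therefore allows one linear minimization over $K$ per round. Online Frank–Wolfe [HK12] has regret $O(T^{3/4})$ in this model. For smooth losses, Hazan and Minasyan [HM20] improved the exponent and obtained
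$$O\big(\sqrt d\;T^{2/3}\big).$$
Both methods do only $O(d)$ further work per round. It has remained open whether a method of this kind can reach $\sqrt T$ for smooth losses on general sets, or improve on $T^{3/4}$ for non-smooth losses.

Recent lower bounds show that $T^{3/4}$ is the right rate for Lipschitz losses in the worst case over all sets and dimensions [Agg26, Sin26, WGKT26]. Faster rates must therefore depend on the set. Those results do not say which feature of the set matters, or which rates it allows.

### 1.1 Our contributions

We answer both questions affirmatively. Our rates depend on the set only through its Gaussian width $w$. For sets of unit diameter, $w\le\sqrt d$ always, and $w\le\sqrt{2\ln N}$ for a polytope with $N$ vertices in any dimension. Our algorithms use one oracle call, one gradient and $O(d)$ further operations per round, and store a constant number of vectors.

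**Square-root regret for oblivious adversaries (Sections 3.1 and 3.2).** For $\beta$-smooth losses with $\beta\ge1$, we obtain expected regret
$$O\big(\sqrt{\beta wT}\,\log^{1/4}T\big).$$
For constant $\beta$, this is $\widetilde O(d^{1/4}\sqrt T)$ on every convex set. It improves on [HM20] in both $T$ and $d$.

**A faster rate without smoothness (Section 3.1).** For Lipschitz losses and adaptive adversaries, we obtain expected regret
$$O\big(w^{1/3}T^{2/3}\log^{1/6}T\big).$$

**Matching lower bounds (Section 4).** Over sets of width $w$, the minimax regret for Lipschitz losses is $\widetilde\Theta(\min\{w^{1/3}T^{2/3},T^{3/4}\})$ against either adversary. For $1$-smooth losses and oblivious adversaries, it is $\widetilde\Theta(\sqrt{wT})$ whenever $T\ge w^3$. The lower bounds allow randomization and unlimited computation.

**Separation between the two adversaries (Section 4).** An adaptive adversary can force the non-smooth rate using only $1$-smooth losses. On sets of constant width, the optimal regret for smooth losses is thus $\widetilde\Theta(\sqrt T)$ against oblivious adversaries and $\widetilde\Theta(T^{2/3})$ against adaptive ones.

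| Losses, adversary | Prior upper bound | Our upper bound | Our lower bound |
|---|---|---|---|
| Smooth, oblivious | $\min\{\sqrt d\,T^{2/3},T^{3/4}\}$ | $\sqrt{wT}$ | $\min\{\sqrt{wT},T^{2/3}\}$ |
| Smooth, adaptive | $\min\{\sqrt d\,T^{2/3},T^{3/4}\}$ | $w^{1/3}T^{2/3}$ | $\min\{w^{1/3}T^{2/3},T^{3/4}\}$ |
| Lipschitz, either | $T^{3/4}$ | $w^{1/3}T^{2/3}$ | $\min\{w^{1/3}T^{2/3},T^{3/4}\}$ |

*Table 1: Regret with one oracle call per round, for constant smoothness and without logarithmic factors. All upper bounds use $O(d)$ extra work per round.*

The first row has a gap when $T<w^3$, which we do not close. Our hard sets have dimension polynomial in $T$, so optimality is in terms of the width and not the dimension.

### 1.2 Related work

Regret $\widetilde O(\sqrt T)$ with a constant number of calls per round was known for special sets. These include polytopes, with a factor that depends on the dimension and on a geometric condition number [GH16], and strongly convex sets [Mha22b]. Other improvements assume exp-concave losses [GK23] or a different oracle [Mha22a]. On a general set, a cutting-plane method [LSW15] can simulate a projection with $\widetilde O(d)$ calls. Spreading these over a block of rounds leads to regret about $\sqrt{dT}$, at the cost of maintaining $d\times d$ matrices. For constant smoothness, our bound is smaller by a factor of at least $d^{1/4}$, up to logarithms.

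Our starting point is the work of Asi, Feldman, Koren and Talwar [AFKT23] on private prediction from experts, later extended in [AKLT24]. Building on lazy algorithms [KV05, GVW10], they maintain a sample with the correct marginal law while rarely redrawing it, so that privacy is spent only on redraws. They also force a redraw with a fixed probability $p$, which limits the influence of any one loss. In our problem a redraw costs an oracle call. We make *every* redraw a forced one and move all dependence on the data into the law of the new sample. Our adaptive lower bound borrows their device of penalizing whatever the learner has already played.

Several other ingredients are known. Averaging samples of a perturbed leader is the approach of [HM20]. Lemma 3 is the standard analysis of Gaussian perturbations [KV05, ALST14], whose link to privacy is developed in [AJL+19]. Removing the lag of a moving average is the purpose of gradient transport [AMB+19] and recursive momentum [CO19]. Those methods correct a gradient estimate, whereas our correction must keep the iterate in $K$. The inequality behind Theorem 2 is the inexact-oracle inequality of [DGN14].

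On the lower-bound side, Sinha [Sin26] and Weibel et al. [WGKT26] prove $\Omega(T^{3/4})$, the former for deterministic learners and linear losses. Aggarwal [Agg26] determines the dimension-free rate for randomized learners and also gives a bound for smooth losses. Our construction uses the classical fact that sparse points of a simplex have large norm [Jag13, Lan13]. To our knowledge, [Agg26] also uses phases that share one simplex, and also confines the learner to the hull of the oracle's replies. We claim no novelty for that outline or for the width-free terms of Theorem 3. The new parts are the dependence on the width and the adaptive bound for smooth losses.

## 2 Problem setting and preliminaries

All vector norms are Euclidean. The set $K\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $1$. Its *Gaussian width* is
$$w(K)=\mathbb E_{\xi\sim\mathcal N(0,I)}\max_{v\in K}\langle \xi,v\rangle .$$
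The learner knows $d$, $T$ and a number $w\ge\max\{1,w(K)\}$. It accesses $K$ only through an *oracle*, which is a measurable map $\mathcal O$ with $\mathcal O(u)\in\arg\min_{v\in K}\langle u,v\rangle$.

The losses $f_t:\mathbb R^d\to\mathbb R$ are convex and $1$-Lipschitz, so the regret is at most $T$. They are *$\beta$-smooth* if their gradients are $\beta$-Lipschitz. We take $\beta\ge1$ to be known, and write $\beta=\infty$ when no smoothness is assumed. For diameter $D$ and Lipschitz constant $G$, replace $w$ by $w/D$ and $\beta$ by $\beta D/G$, and multiply the regret by $GD$.

In round $t$ the learner may call the oracle, then plays $x_t$, and then sees $f_t$. An oblivious adversary fixes $f_1,\dots,f_T$ before the game. An adaptive adversary chooses $f_t$ as a function of $x_1,\dots,x_{t-1}$.

**Definition 1.** A *projection-free learner* is a randomized algorithm that, for every set, oracle and adversary as above, makes at most $T$ oracle calls in total and almost surely plays only points of $K$.

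Our lower bounds apply to all such learners. Our algorithms make at most one call in each round. Throughout, we write
$$\Lambda=4\sqrt{\ln(2T)}.$$

## 3 Algorithms from the shrinking dartboard

Let $P_L$ be the density of $\mathcal N(L,\sigma^2I)$, and let
$$m(L)=\mathbb E_{u\sim P_L}[\mathcal O(u)]\in K.$$
If $L_t$ is the sum of the gradients seen before round $t$, then playing $m(L_t)$ has regret $O(\sqrt{wT})$ for a suitable $\sigma$. One oracle call, however, gives only one sample, which is too noisy for a nonlinear loss. An average of old samples has less noise but lags behind $m(L_t)$.

The dartboard idea removes this lag. Suppose we hold a sample from $P_L$ and redraw it with a fixed probability $p$. For its marginal law to become $P_{L+g}$, the new sample must have density
$$\widetilde Q_{L,g}=\frac{P_{L+g}-(1-p)P_L}{p}.\tag{1}$$
This is nonnegative where $P_{L+g}\ge(1-p)P_L$, which is a differential privacy condition. Gaussian noise satisfies it outside a negligible event once $\sigma p\ge\Lambda$.

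The redraw coins are now independent of the data, so we can average over them. Redrawing with probability $p$ then becomes a Frank–Wolfe step of size $p$. The resulting iterate has the variance of an average of $1/p$ samples and essentially no lag.

### 3.1 Dartboard Frank–Wolfe

The following routine samples from a truncation of (1), using one Gaussian vector and one coin.

> **Subroutine $\mathsf{Dart}(L,g)$**, with parameters $\sigma,p$
> 1. Set $h=g/(2\sigma)$ and draw $\zeta\sim\mathcal N(h,I)$.
> 2. Let $\pi(\zeta)$ be the number $\frac12+\big(\frac1p-\frac12\big)\tanh\langle h,\zeta\rangle$, truncated to $[0,1]$.
> 3. Set $Z=\zeta$ with probability $\pi(\zeta)$, and $Z=-\zeta$ otherwise.
> 4. Return $\mathcal O(L+g/2+\sigma Z)$.

> **Algorithm 1: Dartboard Frank–Wolfe**
>
> Set $x_1=\mathcal O(0)$ and $L_1=0$. For $t=1,\dots,T$:
> 1. Play $x_t$ and obtain a subgradient $g_t\in\partial f_t(x_t)$.
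> 2. If $t<T$, draw $v_t=\mathsf{Dart}(L_t,g_t)$, which is the oracle call of round $t+1$, and set
> $$x_{t+1}=(1-p)x_t+p\,v_t,\qquad L_{t+1}=L_t+g_t.$$

Each iterate is a convex combination of oracle replies, so it lies in $K$. Our main theorem is proved in Appendix A.2.

**Theorem 1.** *Let $1/T\le p\le1/2$ and $\sigma\ge\Lambda/p$.*

*(a) If an oblivious adversary chooses $\beta$-smooth losses and $\sigma\ge4\beta/p$, then Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le\sigma w+\frac T{2\sigma}+\beta pT+\frac1p+1 .$$

*(b) If an adaptive adversary chooses Lipschitz losses, then Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Reg}_T]\le\sigma w+\frac T{2\sigma}+T\sqrt p+\frac1p+1 .$$

The distance from $x_t$ to $m(L_t)$ is of order $\sqrt p$, which gives (b). Part (a) says that this error costs only $\beta p$ per round. The difficulty is feedback: each sample affects later gradients, and these affect later samples. As in the privacy analysis of [AFKT23], the forced redraw rate limits this influence, here through the ratio $1/(\sigma p)$.

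Tuning the parameters gives two corollaries, proved in Appendix A.3. Here and in Theorem 2, if the stated $p$ is outside $[1/T,1/2]$, then the stated bound exceeds $T$ and any feasible play attains it.

**Corollary 1.** *Let $\Lambda_\beta=\max\{\Lambda,4\beta\}$, $p=\sqrt{\Lambda_\beta w/(\beta T)}$ and $\sigma=\Lambda_\beta/p$. Against an oblivious adversary with $\beta$-smooth losses, Algorithm 1 has*
$$\mathbb E[\mathrm{Reg}_T]\le5\sqrt{\beta\Lambda_\beta\,wT}.$$

**Corollary 2.** *Let $p=(\Lambda w/T)^{2/3}$ and $\sigma=\Lambda/p$. Against an adaptive adversary with Lipschitz losses, Algorithm 1 has*
$$\mathbb E[\mathrm{Reg}_T]\le5(\Lambda w)^{1/3}T^{2/3}.$$

### 3.2 Two dartboards for large $\beta$

Algorithm 1 needs only the gradient at the point it plays, but its bound is linear in $\beta$ when $\beta$ is large. Evaluating the gradient at another point of $K$ reduces this to $\sqrt\beta$. We run two dartboards with independent randomness. One is played and the other supplies the gradients, so the played sequence causes no feedback.

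> **Algorithm 2: Two dartboards**
>
> Set $x_1=y_1=y_0=\mathcal O(0)$ and $L_1=0$. For $i=1,\dots,\lfloor T/2\rfloor$:
> 1. *Round $2i-1$.* If $i>1$, set $x_i=(1-p)x_{i-1}+p\,\mathsf{Dart}(L_{i-1},g_{i-1})$. Play $x_i$ and evaluate $\nabla f_{2i-1}(y_{i-1})$.
> 2. *Round $2i$.* If $i>1$, set $y_i=(1-p)y_{i-1}+p\,\mathsf{Dart}(L_{i-1},g_{i-1})$, with fresh randomness. Play $x_i$ and evaluate $\nabla f_{2i}(y_i)$.
> 3. Let $g_i$ be the average of these two gradients, and set $L_{i+1}=L_i+g_i$.
>
> If $T$ is odd, play $x_1$ in the last round.

**Theorem 2.** *Let $p=\sqrt{\Lambda w/(\beta T)}$ and $\sigma=\Lambda/p$. Against an oblivious adversary with $\beta$-smooth losses, Algorithm 2 has*
$$\mathbb E[\mathrm{Reg}_T]\le10\sqrt{\beta\Lambda\,wT}.$$

The proof is in Appendix A.4.

## 4 Lower bounds

We now show that the dependence on the width is necessary, and that smoothness helps only against oblivious adversaries. In both theorems, $c>0$ is an absolute constant, $T$ exceeds an absolute constant, $d\ge4T^3$ and $w\ge1$.

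**Theorem 3.** *Let $1\le\beta\le\infty$. For every projection-free learner, there are a set of width at most $w$, an oracle, and an oblivious sequence of $\beta$-smooth losses such that*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac c{\log T}\min\Big\{\sqrt{\beta wT},\;w^{1/3}T^{2/3},\;\beta^{1/3}T^{2/3},\;T^{3/4}\Big\}.$$

**Theorem 4.** *For every projection-free learner, there are a set of width at most $w$, an oracle, and an adaptive adversary with $1$-smooth losses such that*
$$\mathbb E[\mathrm{Reg}_T]\ge\frac c{\log T}\min\big\{w^{1/3}T^{2/3},\;T^{3/4}\big\}.$$

*Proof sketch.* The set is a product of $J$ small simplices, each of scale about $\min\{w/J,J^{-1/2}\}$, and one large simplex. Time is divided into $J$ phases of $k$ rounds. Phase $j$ rewards a secret vertex of the $j$-th small simplex. Earlier oracle replies almost never use that vertex, so the learner typically has only $O(k)$ useful replies.

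The learner can give up the reward, or it can place much of its weight on these few replies. In the second case, its component in the large simplex has norm at least about $1/\sqrt k$. A smooth loss fixed in advance charges about $\beta/k$ per round for this. An adaptive adversary sees which coordinates are being reused and raises their price, which lets it charge about $1/\sqrt k$. Balancing these costs over $J$ gives both theorems. The full proofs are in Appendix B.

Online Frank–Wolfe makes one call per round and has regret $O(T^{3/4})$ on every sequence of Lipschitz losses [HK12, Haz16]. Combining this with our bounds gives the minimax rates.

**Corollary 3.** *Up to logarithmic factors in $T$, the minimax expected regret over sets of width at most $w$, in unrestricted dimension, is:*

1. *$\min\{w^{1/3}T^{2/3},T^{3/4}\}$ for Lipschitz losses and either adversary, and for $\beta$-smooth losses and adaptive adversaries;*
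2. *$\min\{\sqrt{\beta wT},w^{1/3}T^{2/3},T^{3/4}\}$ for $\beta$-smooth losses and oblivious adversaries, provided $T\ge\beta w^3$ or $\beta\ge w$.*

Indeed, either condition in item 2 makes the third term of Theorem 3 redundant. When $T\ge w^4$, one of them holds for every $\beta\ge1$.

An adaptive adversary can be simulated in advance against a deterministic learner. Theorem 4 therefore also shows that the rate $\sqrt{wT}$ requires randomization.

## 5 Implications for common feasible sets

A set of diameter $D$ has $w(K)\le D\sqrt d$. If it is the hull of $N$ points, then $w(K)\le D\sqrt{2\ln N}$. The unit nuclear-norm ball of $n\times n$ matrices has diameter $2$. Its width is the expected operator norm of a Gaussian matrix, which is at most $2\sqrt n$ [DS01]. Substituting these values into Corollaries 1 and 2 gives the following.

**Corollary 4.** *For $G$-Lipschitz losses, the expected regret of Algorithm 1 is at most $GD$ times the following rates, up to logarithmic factors in $T$.*

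| Feasible set | $O(G/D)$-smooth, oblivious | Lipschitz, adaptive |
|---|---|---|
| Any compact convex set in $\mathbb R^d$ | $d^{1/4}\sqrt T$ | $d^{1/6}T^{2/3}$ |
| Polytope with $N$ vertices | $(\log N)^{1/4}\sqrt T$ | $(\log N)^{1/6}T^{2/3}$ |
| Nuclear-norm ball in $\mathbb R^{n\times n}$ | $n^{1/4}\sqrt T$ | $n^{1/6}T^{2/3}$ |

For polytopes, the bounds involve neither the dimension nor a condition number. For the nuclear-norm ball, each round computes one leading pair of singular vectors. The bound of [HM20] for that set is $nT^{2/3}$.

## A Proofs for Section 3

Throughout this appendix, $1/T\le p\le1/2$ and $\sigma\ge\Lambda/p$. In particular, $\sigma p\ge2$. By Pinsker's inequality,
$$\|P_L-P_{L'}\|_1\le\|L-L'\|/\sigma.\tag{2}$$

### A.1 Properties of the dartboard

Write $\mu(L,g)=\mathbb E[\mathsf{Dart}(L,g)]\in K$, and let $Q_{L,g}$ be the density of the vector that $\mathsf{Dart}(L,g)$ sends to the oracle.

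**Lemma 1.** *Let $\|g\|\le1$ and $U_{L,g}=P_{L+g}+P_L$. Then $Q_{L,g}$ is the pointwise median of $0$, $\widetilde Q_{L,g}$ and $U_{L,g}$. Moreover,*
$$\mu(L,g)=\frac{m(L+g)-(1-p)m(L)}p+b(L,g),\qquad\text{where }\|b(L,g)\|\le\frac1T .$$

*Proof.* Let $\phi_\pm$ be the density of $\mathcal N(\pm h,I)$. Since $\phi_+(-z)=\phi_-(z)$ and $1-\pi(-z)=\pi(z)$, the density of $Z$ is
$$\phi_+(z)\pi(z)+\phi_+(-z)\big(1-\pi(-z)\big)=\big(\phi_+(z)+\phi_-(z)\big)\pi(z).$$
We have $\tanh\langle h,z\rangle=(\phi_+-\phi_-)/(\phi_++\phi_-)$. Without the truncation, the density above would therefore equal
$$\tfrac12(\phi_++\phi_-)+\big(\tfrac1p-\tfrac12\big)(\phi_+-\phi_-)=\frac{\phi_+-(1-p)\phi_-}p .$$
Truncating $\pi$ to $[0,1]$ truncates this expression to $[0,\phi_++\phi_-]$. The map $z\mapsto L+g/2+\sigma z$ carries $\phi_+$ to $P_{L+g}$ and $\phi_-$ to $P_L$. This proves the first claim.

The truncation changes $\pi(z)$ by at most $1/p$, and it is active only if $|\langle h,z\rangle|>p/2$. Under $\phi_\pm$, the variable $\langle h,z\rangle$ is distributed as $\pm\|h\|^2+\|h\|\gamma$ with $\gamma\sim\mathcal N(0,1)$. Also $\|h\|\le p/(2\Lambda)$, and hence $\|h\|^2\le p/4$. So truncation requires $|\gamma|>\Lambda/2$, which has probability at most $2e^{-\Lambda^2/8}=1/(2T^2)$. It follows that
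$$\|Q_{L,g}-\widetilde Q_{L,g}\|_1\le\frac1p\cdot2\cdot\frac1{2T^2}\le\frac1T .$$
Both functions integrate to $1$. Thus, for any $v_0\in K$,
$$b(L,g)=\int(\mathcal O(u)-v_0)\,(Q_{L,g}-\widetilde Q_{L,g})(u)\,du.$$
The second claim follows because $K$ has diameter at most $1$. ∎

The next lemma shows that the iterate follows $m(L_t)$ however the gradients are chosen.

**Lemma 2.** *Let $x_1\in K$ and $L_1=0$. Let $x_{t+1}=(1-p)x_t+pv_t$ and $L_{t+1}=L_t+g_t$, where $v_t=\mathsf{Dart}(L_t,g_t)$ and $\|g_t\|\le1$. Suppose that $x_t$ and $g_t$ are adapted to a filtration $(\mathcal F_t)$, and that the randomness of the $t$-th call is independent of $\mathcal F_t$. Put $\nu_t=v_t-\mu(L_t,g_t)$. Then*
$$x_t=m(L_t)+M_t+B_t,\qquad M_t=\sum_{s<t}p(1-p)^{t-1-s}\nu_s,$$
*where $B_t$ is a function of $x_1,g_1,\dots,g_{t-1}$ only, and*
$$\mathbb E\|M_t\|^2\le p,\qquad\sum_{t\le T}\|B_t\|\le\frac1p+1 .$$

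*Proof.* Let $e_t=x_t-m(L_t)$. By Lemma 1,
$$pv_t=m(L_{t+1})-(1-p)m(L_t)+p\nu_t+p\,b(L_t,g_t).$$
Hence $e_{t+1}=(1-p)e_t+p\nu_t+p\,b(L_t,g_t)$. Unrolling this recursion gives the decomposition, with
$$B_t=(1-p)^{t-1}e_1+\sum_{s<t}p(1-p)^{t-1-s}\,b(L_s,g_s).$$
Thus $\|B_t\|\le(1-p)^{t-1}+1/T$, which sums to at most $1/p+1$.

The $\nu_s$ are martingale differences. They have norm at most $1$, because $v_s$ and $\mu(L_s,g_s)$ both lie in $K$. Therefore $\mathbb E\|M_t\|^2\le p^2/(1-(1-p)^2)\le p$. ∎

**Lemma 3.** *Let $g_1,\dots,g_n$ have norm at most $1$, and let $L_t=\sum_{s<t}g_s$. Then for every $x\in K$,*
$$\sum_{t=1}^n\langle g_t,m(L_t)-x\rangle\le\sigma w+\frac n{2\sigma}.$$

*Proof.* Let $\Phi(L)=\mathbb E\min_{v\in K}\langle L+\sigma\xi,v\rangle$, where $\xi\sim\mathcal N(0,I)$. Then $\Phi(0)\ge-\sigma w$ and $\Phi(L)\le\langle L,x\rangle$. Moreover,
$$\Phi(L_{t+1})=\mathbb E\big\langle L_t+\sigma\xi+g_t,\ \mathcal O(L_{t+1}+\sigma\xi)\big\rangle\ge\Phi(L_t)+\langle g_t,m(L_{t+1})\rangle .$$
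Summing gives $\sum_t\langle g_t,m(L_{t+1})-x\rangle\le\sigma w$. Finally, $\|m(L_t)-m(L_{t+1})\|$ is at most the total variation distance between $P_{L_t}$ and $P_{L_{t+1}}$. By (2), this is at most $1/(2\sigma)$. ∎

The last lemma bounds the influence of the data on one sample.

**Lemma 4.** *Let $\kappa=2/\sigma$ and $\|g\|,\|g'\|\le1$. There is a coupling of $v=\mathsf{Dart}(L,g)$ and $v'=\mathsf{Dart}(L',g')$ such that*
$$\mathbb E\|v-v'\|\le\kappa\Big(\|L-L'\|+\frac{\|g-g'\|}p\Big).$$

*Proof.* Since $K$ has diameter at most $1$, it suffices to bound $\frac12\|Q_{L,g}-Q_{L',g'}\|_1$ by the right-hand side. By the median formula in Lemma 1, the pointwise change in $Q$ is at most the change in $\widetilde Q$ plus the change in $U$. Note that $\widetilde Q_{L,g}=P_L+(P_{L+g}-P_L)/p$.

First change $g$ to $g'$. By (2),
$$\tfrac12\|Q_{L,g}-Q_{L,g'}\|_1\le\tfrac12\Big(\frac1p+1\Big)\frac{\|g-g'\|}\sigma\le\frac{\kappa\|g-g'\|}p .$$

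Next change $L$ to $L'=L+\Delta$. Let $R_c$ be the density of $\mathcal N(c,\sigma^2I/2)$. Then
$$(P_{L'+g'}-P_{L'})-(P_{L+g'}-P_L)=(R_{L+g'}-R_L)*(R_\Delta-R_0).$$
By Young's inequality, and (2) with $\sigma/\sqrt2$ in place of $\sigma$, this function has $L^1$ norm at most $2\|\Delta\|/\sigma^2$. Since $\sigma p\ge2$,
$$\|\widetilde Q_{L',g'}-\widetilde Q_{L,g'}\|_1\le\frac{\|\Delta\|}\sigma+\frac{2\|\Delta\|}{p\sigma^2}\le\frac{2\|\Delta\|}\sigma .$$
Also $\|U_{L',g'}-U_{L,g'}\|_1\le2\|\Delta\|/\sigma$. Thus $\frac12\|Q_{L',g'}-Q_{L,g'}\|_1\le\kappa\|\Delta\|$. The triangle inequality completes the proof. ∎

### A.2 Proof of Theorem 1

Let $\mathcal F_t$ contain everything that happens before $v_t$ is drawn, including $f_t$ and $g_t$. Let $x^\star$ be the best point in hindsight. Convexity and Lemmas 2 and 3 give, on every run,
$$\mathrm{Reg}_T\le\sum_{t=1}^T\langle g_t,x_t-x^\star\rangle\le\sigma w+\frac T{2\sigma}+\frac1p+1+\sum_{t=1}^T\langle g_t,M_t\rangle.\tag{3}$$
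Part (b) follows, since $\mathbb E\langle g_t,M_t\rangle\le\mathbb E\|M_t\|\le\sqrt p$.

For part (a), we show that the last sum in (3) has expectation at most $\beta pT$. The losses are fixed, so $(x_t,L_t)$ is a Markov chain. Define functions $H_t:K\times\mathbb R^d\to\mathbb R^d$ by $H_{T+1}=0$ and
$$H_t(x,L)=p\,g+(1-p)\,\mathbb E\,H_{t+1}\big((1-p)x+pv,\ L+g\big),$$
where $g=\nabla f_t(x)$ and $v=\mathsf{Dart}(L,g)$. By backward induction,
$$H_t(x_t,L_t)=\mathbb E\Big[\sum_{r=t}^Tp(1-p)^{r-t}g_r\ \Big|\ \mathcal F_t\Big].\tag{4}$$

We claim that for every $t$,
$$\|H_t(x,L)-H_t(x',L')\|\le\beta\|x-x'\|+\beta\kappa\|L-L'\|.\tag{5}$$
This holds for $t=T+1$. Assume it for $t+1$, and write $X=\|x-x'\|$ and $Y=\|L-L'\|$. Smoothness gives $\|g-g'\|\le\beta X$. Under the coupling of Lemma 4, the first arguments of $H_{t+1}$ are at expected distance at most $(1-p)X+p\kappa Y+\kappa\beta X$. The second arguments are at distance at most $Y+\beta X$. So the left side of (5) is at most
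$$
\begin{aligned}
&p\beta X+(1-p)\Big[\beta\big((1-p)X+p\kappa Y+\kappa\beta X\big)+\beta\kappa(Y+\beta X)\Big]\\
&\qquad=\beta X\big[p+(1-p)(1-p+2\kappa\beta)\big]+\beta\kappa Y(1-p^2).
\end{aligned}
$$
The assumption $\sigma\ge4\beta/p$ says that $2\kappa\beta\le p$. The bracket on the last line is therefore at most $1$, which proves (5).

Exchanging the order of summation and using (4),
$$\mathbb E\sum_{t=1}^T\langle g_t,M_t\rangle=\sum_{s=1}^{T-1}\mathbb E\Big\langle\nu_s,\sum_{t=s+1}^Tp(1-p)^{t-1-s}g_t\Big\rangle=\sum_{s=1}^{T-1}\mathbb E\big\langle\nu_s,H_{s+1}(x_{s+1},L_{s+1})\big\rangle .$$
Let $\bar x_{s+1}=(1-p)x_s+p\,\mu(L_s,g_s)\in K$. Both $\bar x_{s+1}$ and $L_{s+1}$ are $\mathcal F_s$-measurable, so
$$\mathbb E\big\langle\nu_s,H_{s+1}(\bar x_{s+1},L_{s+1})\big\rangle=0.$$
Since $x_{s+1}-\bar x_{s+1}=p\nu_s$, inequality (5) bounds the $s$-th term by $\beta p\,\mathbb E\|\nu_s\|^2\le\beta p$. Summing over $s$ and substituting into (3) proves (a). ∎

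### A.3 Proof of Corollaries 1 and 2

Let $R=\sigma w$. In Corollary 1 we have $R=\beta pT=\sqrt{\beta\Lambda_\beta wT}$. In Corollary 2 we have $R=T\sqrt p=(\Lambda w)^{1/3}T^{2/3}$.

In both cases $p\ge1/T$. If $p>1/2$, then $5R>T$ and there is nothing to prove. Otherwise Theorem 1 applies. Since $T/(2\sigma)\le pT\le R$ and $1\le1/p\le R$, each of its five terms is at most $R$. ∎

### A.4 Proof of Theorem 2

Let $R=\sigma w=\beta pT=\sqrt{\beta\Lambda wT}$. If $p\notin[1/T,1/2]$, then $R>T/2$ and there is nothing to prove.

For any $x,y,x^\star\in K$, smoothness and convexity at $y$ give
$$f_t(x)-f_t(x^\star)\le\langle\nabla f_t(y),x-x^\star\rangle+\frac\beta2\|x-y\|^2 .$$
An unpaired last round adds at most $1$ to the regret. Hence
$$\mathrm{Reg}_T\le1+\sum_{i\le T/2}\Big[2\langle g_i,x_i-x^\star\rangle+\frac\beta2\big(\|x_i-y_{i-1}\|^2+\|x_i-y_i\|^2\big)\Big].$$

Let $\mathcal G$ be generated by the randomness of all the calls that update $y$. The losses are fixed, so every $y_i$, $g_i$ and $L_i$ is $\mathcal G$-measurable. The calls that update $x$ use randomness independent of $\mathcal G$.

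Apply Lemma 2 to both sequences, including $\mathcal G$ in the filtration for $x$. The sequences have the same starting point and the same gradients, so
$$x_i=m(L_i)+M_i+B_i,\qquad y_i=m(L_i)+M_i'+B_i,$$
with the same $B_i$ and with $\mathbb E[M_i\mid\mathcal G]=0$. Consequently $\mathbb E\langle g_i,M_i\rangle=0$, and
$$\mathbb E\|x_i-y_i\|^2=\mathbb E\|M_i\|^2+\mathbb E\|M_i'\|^2\le2p .$$
Since $\|y_i-y_{i-1}\|\le p$, we also have $\mathbb E\|x_i-y_{i-1}\|^2\le4p+2p^2\le5p$. Lemmas 2 and 3 now yield
$$\mathbb E[\mathrm{Reg}_T]\le2\sigma w+\frac T{2\sigma}+2\beta pT+\frac2p+3\le10R .$$
∎

## B Proofs for Section 4

### B.1 The learner stays in the hull of the replies

Let $K=\operatorname{conv}V$ for a finite ordered set $V$ with at least two points. Assume that $K$ has diameter at most $1$ and width at most $w$. Let $\mathcal O(u)$ be the first point of $V$ that minimizes $\langle u,\cdot\rangle$.

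**Lemma 5.** *Fix a projection-free learner and an adversary. Almost surely, each $x_t$ is a convex combination of the replies received before it is played.*

*Proof.* For nonempty $S\subseteq V$, let $\mathcal O_S(u)$ be the first minimizer in $S$. The set $\operatorname{conv}S$ satisfies the diameter and width bounds, and $\mathcal O_S$ is an oracle for it. If $\mathcal O(u)\in S$, then $\mathcal O_S(u)=\mathcal O(u)$.

Run the learner with $\mathcal O$ and with $\mathcal O_S$, using the same random seed and the same adversary strategy. If all replies of $\mathcal O$ before $x_t$ lie in $S$, the two runs agree up to and including $x_t$. By Definition 1, $x_t$ then lies in $\operatorname{conv}S$, outside a null set of seeds.

There are finitely many pairs $(S,t)$, so almost surely this implication holds for all of them. There must be at least one reply before $x_t$, since otherwise $x_t$ would equal every point of $V$. Taking $S$ to be the set of replies proves the lemma. ∎

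### B.2 The hard set

**Parameters.** Given $1\le\beta\le\infty$, define
$$\varepsilon=\min\Big\{\sqrt{\beta w/T},\ (w/T)^{1/3},\ (\beta/T)^{1/3},\ T^{-1/4}\Big\}.$$
Let $J_0=\min\{w/\varepsilon,\ 1/\varepsilon^2\}$, $J=\lfloor J_0\rfloor$ and $k=\lfloor T/J\rfloor$. Since $T^{-1/2}\le\varepsilon\le1$, we have $1\le J\le T$. It follows that $J\ge J_0/2$ and $T/2\le Jk\le T$.

The first and third terms in the definition of $\varepsilon$ give $\beta J_0/T\ge\varepsilon$. The second and fourth give $J_0/T\ge\varepsilon^2$. As $1/k\ge J_0/(2T)$, we obtain
$$\min\Big\{\frac wJ,\ \frac1{\sqrt J},\ \frac\beta k,\ \frac1{\sqrt k}\Big\}\ge\frac\varepsilon2.\tag{6}$$

**The set.** Let $n=2T^2$, $\rho=1/(2\sqrt{2\ln n})\le1/2$ and $a=\rho\min\{w/J,1/\sqrt J\}$. Let $\Delta_n=\operatorname{conv}\{\mathbf e_1,\dots,\mathbf e_n\}$ be the standard simplex, and take
$$K=(a\Delta_n)^J\times\rho\Delta_n .$$
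This set uses $n(J+1)\le4T^3$ coordinates, and we pad with zeros if $d$ is larger. Its squared diameter is $2a^2J+2\rho^2\le1$. Its width is at most
$$(aJ+\rho)\sqrt{2\ln n}\le(w+1)/2\le w.$$
We write its points as $x=(x^{(1)},\dots,x^{(J)},z)$, and use the oracle of Appendix B.1 on its vertices.

**Phases.** Draw $s_1,\dots,s_J$ independently and uniformly from $[n]$. Split the first $Jk$ rounds into $J$ phases of $k$ rounds. Any remaining rounds have zero loss. In both proofs, the loss in round $t$ of phase $j$ has the form
$$f_t(x)=\tfrac12\big(a-x^{(j)}_{s_j}\big)+\tfrac12\chi_t(z).\tag{7}$$
Here $\chi_t$ is convex, $1$-Lipschitz, zero at the origin and nonnegative on $\rho\Delta_n$, and it is determined by the earlier plays. So $f_t$ is convex, $1$-Lipschitz and nonnegative on $K$. The point
$$x^\star=(a\mathbf e_{s_1},\dots,a\mathbf e_{s_J},\rho\mathbf 1/n)\in K$$
has total loss at most $T\rho/(2\sqrt n)\le1$.

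**Few useful replies.** Call a vertex *$j$-good* if its $j$-th block is $a\mathbf e_{s_j}$. The replies received before phase $j$ are independent of $s_j$, and there are at most $T$ of them. So one of them is $j$-good with probability at most $T/n$. Let $\mathcal E$ be the event that this happens for no $j$. Then $\Pr[\mathcal E]\ge1-JT/n\ge1/2$.

Call a phase *light* if the learner makes at most $4k$ calls during its rounds. There are at most $T\le2Jk$ calls in total, so at least $J/2$ phases are light.

Suppose that $\mathcal E$ holds and that phase $j$ is light. At most $4k$ of the replies received by the end of this phase are $j$-good. Let $A\subseteq[n]$ be the set of coordinates that these replies use in the last block, so $|A|\le4k$. By Lemma 5, each play $x_t$ in the phase is a convex combination of replies. Let $\theta_t$ be its total weight on $j$-good replies, and let $z_t$ be its last block. All vertices have nonnegative coordinates, so
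$$(x_t)^{(j)}_{s_j}=a\theta_t,\qquad\sum_{i\in A}(z_t)_i\ge\rho\theta_t.\tag{8}$$

**Reduction to one phase.** It suffices to prove that, on $\mathcal E$,
$$\text{the learner's total loss in each light phase is at least }k\rho^2\varepsilon/128.\tag{9}$$
Indeed, the losses are nonnegative on $K$, so (9) gives
$$\mathbb E[\mathrm{Reg}_T]\ge\frac12\cdot\frac J2\cdot\frac{k\rho^2\varepsilon}{128}-1\ge\frac{\rho^2\varepsilon T}{1024}-1\ge\frac{c\,\varepsilon T}{\log T}.$$
The last step holds for large $T$, because $\varepsilon T\ge\sqrt T$ and $\rho^2=1/(8\ln n)$. Some fixed value of $(s_1,\dots,s_J)$ then attains the same bound.

Both proofs use the Huber function
$$\psi_\beta(z)=\begin{cases}\beta\|z\|^2/2&\text{if }\|z\|\le1/\beta,\\ \|z\|-1/(2\beta)&\text{otherwise,}\end{cases}$$
with $\psi_\infty(z)=\|z\|$. It is convex, $1$-Lipschitz, $\beta$-smooth and increasing in $\|z\|$. It also satisfies
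$$\psi_\beta(z)\ge\tfrac12\min\{\beta\|z\|^2,\|z\|\}.\tag{10}$$

### B.3 Proof of Theorem 3

Take $\chi_t=\psi_\beta$ in (7). These losses are $\beta$-smooth and fixed in advance. Assume $\mathcal E$, and consider a round $t$ of a light phase.

If $\theta_t\le1/2$, then (8) gives
$$f_t(x_t)\ge\frac a4=\frac\rho4\min\Big\{\frac wJ,\frac1{\sqrt J}\Big\}.$$
If $\theta_t>1/2$, then (8) and the Cauchy–Schwarz inequality give $\|z_t\|\ge\rho/(4\sqrt k)$. By (10),
$$f_t(x_t)\ge\frac14\min\Big\{\frac{\beta\rho^2}{16k},\frac\rho{4\sqrt k}\Big\}\ge\frac{\rho^2}{64}\min\Big\{\frac\beta k,\frac1{\sqrt k}\Big\}.$$
In both cases, (6) gives $f_t(x_t)\ge\rho^2\varepsilon/128$. Summing over the phase proves (9). ∎

### B.4 Proof of Theorem 4

Use the parameters of Appendix B.2 with $\beta=\infty$, so that $\varepsilon=\min\{(w/T)^{1/3},T^{-1/4}\}$. For a round $t$, let $C_t$ be the sum of $z_r$ over the earlier rounds $r$ of the same phase. The adversary takes
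$$\chi_t(z)=\psi_1(C_t+z)-\psi_1(C_t).$$
This function is convex, $1$-Lipschitz, $1$-smooth and zero at the origin. It is nonnegative on $\rho\Delta_n$, because $C_t$ and $z$ have nonnegative coordinates and so $\|C_t+z\|\ge\|C_t\|$.

Assume $\mathcal E$, and consider a light phase. Let $C$ be the sum of $z_t$ over the phase, and let $\bar\theta$ be the average of $\theta_t$. The terms $\chi_t(z_t)$ telescope, so the learner's total loss in the phase is
$$\tfrac12ak(1-\bar\theta)+\tfrac12\psi_1(C).$$
If $\bar\theta\le1/2$, this is at least $ak/4$. If $\bar\theta>1/2$, then (8) gives $\sum_{i\in A}(C)_i\ge\rho k/2$, and hence $\|C\|\ge\rho\sqrt k/4$. By (10), the loss is then at least
$$\frac14\min\Big\{\frac{\rho^2k}{16},\frac{\rho\sqrt k}4\Big\}\ge k\cdot\frac{\rho^2}{64\sqrt k}.$$
In both cases, (6) gives (9). ∎
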